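\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_\nu}
\newcommand{\ain}{a^{\mathrm{in}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}

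\title{One-Bit Quantization for Deep Random Features Models\\ with ReLU Activations and Arbitrary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit weights make neural networks much cheaper to store and to evaluate. Akhtiamov, Ghane and Hassibi showed that they cost nothing in test error for deep Random Features models with odd smooth activations, centered data and labels produced by the model itself, under a normalization in which the network is asymptotically linear. They left ReLU, non-centered data and classification open. We settle these cases in the nonlinear normalization, for a readout with an intercept. For concentrated inputs and arbitrary labels, quantizing all hidden layers changes the test error by at most $n^{-c}$, where the sample size $n$ is proportional to the widths. The readout may be trained by mirror descent or by regularized least squares or logistic regression. For gradient descent with a Gaussian teacher, we express the common limit through two scalar equations per layer. We also show that the result is false without the intercept, and false if the inputs are concentrated only within each class.
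\end{abstract}

\section{Introduction}

Memory and inference costs limit where large neural networks can be run, and binary or ternary weights are among the most aggressive remedies in use \cite{bitnet,era}. The Random Features model \cite{rr}, in which the hidden layers are random and only the last layer is trained, is a setting where the statistical price of such weights can be studied exactly.

Akhtiamov, Ghane and Hassibi \cite{agh} considered this model with any fixed number of layers and with widths proportional to the sample size. Their main theorem says that Gaussian hidden weights and their signs lead to the same limiting test error. It assumes an odd smooth activation, centered data, and labels that are a random linear function of the features. Moreover, their inputs have norm $O(1)$ and their weights have variance $O(1/d)$. The pre-activations are then $O(d^{-1/2})$, which allows a Taylor expansion of the activation at zero, and the labels have variance $O(1/d)$. On the basis of experiments, \cite[Remark 2 and Section 7]{agh} ask for an extension to non-odd activations such as ReLU, to non-centered data and to classification.

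We give this extension, with pre-activations of order one. We make three contributions.
\begin{enumerate}
\item \textbf{Lossless Quantization for Arbitrary Labels:} The test error is within $n^{-c}$ of a deterministic number that is the same for Gaussian, binary and ternary weights. The activation need not be odd or smooth, the data need not be centered, and no model relating labels to inputs is assumed.
\item \textbf{Precise Test Error:} For a Gaussian teacher and gradient descent, we compute the limit for these activations and data.
\item \textbf{Limits of Lossless Quantization:} If the intercept is dropped, or concentration is assumed only within each class, then one-bit features can be useless on a task that Gaussian features solve almost perfectly.
\end{enumerate}

Section \ref{sec:prelim} describes the model and Section \ref{sec:related} the earlier literature. Section \ref{sec:results} states the theorems and Section \ref{sec:approach} explains the method. All proofs are in the appendices.

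\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Lipschitz Concentration Property}

\begin{definition}
A random vector $x$ has the Lipschitz Concentration Property (LCP) with parameter $\sigma$ if $\PP(|u(x)-\E u(x)|\ge t)\le 2e^{-t^2/2\sigma^2}$ for all $t>0$ and all $1$-Lipschitz real functions $u$.
\end{definition}

\subsection{Problem Setting}

The depth $L$, the activation $\phi$ and a constant $K\ge1$ are fixed. Everything else may depend on $n$.
\begin{itemize}
\item \textbf{Input and Output}: The training set consists of $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\R^{d}\times\R$.
\item \textbf{Model Architecture}: With $d_0=d$ and $W^\ell\in\R^{d_\ell\times d_{\ell-1}}$, let
\[
h^0(x)=x,\qquad z^\ell(x)=W^\ell h^{\ell-1}(x),\qquad h^\ell(x)=d_\ell^{-1/2}\phi(z^\ell(x)).
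\]
Put $h=h^L$ and $p=d_L$. The output is $f(x)=b+a\cdot h(x)$, with $a\in\R^p$ and $b\in\R$.
\item \textbf{Quantization}: The hidden weights are i.i.d.\ and independent of the data. Their law is \emph{admissible} if it is $\cN(0,1)$, or if it is symmetric, has variance one and is supported in $[-K,K]$. The entrywise sign of a Gaussian matrix is admissible. So is its image under any other nonzero odd quantizer with finitely many levels, after rescaling.
\item \textbf{Training procedure}: Let $\Psi(a)=\sum_{m=1}^p\psi_m(a_m)$. The pair $(a,b)$ solves one of
\begin{align}
&\min\ \Psi(a)\quad\text{subject to } f(x_i)=y_i\text{ for all } i,\tag{I}\label{eq:I}\\
&\min\ \Psi(a)+\gamma^{-1}\textstyle\sum_{i}\cL(y_i,f(x_i)).\tag{R}\label{eq:R}
\end{align}
Here $\gamma>0$ is fixed, and $\cL(y,t)$ is $(t-y)^2/2$ or $\log(1+e^{-yt})$.
\item \textbf{Performance Metric}: The test error is $\cE=\E_{x,y}\cT(y,f(x))$. Either $\cT(y,t)=(t-y)^2$, or $\cT$ is $1$-Lipschitz in $t$ with $|\cT(y,0)|\le K(1+y^2)$.
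\end{itemize}

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}
\item \textbf{Scaling}: $n/K\le d_\ell\le Kn$ for $0\le\ell\le L$.
\item \textbf{Data}: $x$ has the LCP with $\sigma^2=K/d$, and $|\E x|_\infty\le K/\sqrt d$, $\E|x-\E x|^2\ge1/K$.
\item \textbf{Labels}: Each moment of $y$ is bounded uniformly in $n$. For the logistic loss, $y\in\{\pm1\}$ and both values have probability at least $1/K$.
\item \textbf{Activation}: $\phi$ is Lipschitz and not constant. Its distributional second derivative is the sum of a bounded function and a finite signed measure.
\item \textbf{Mirror Map}: Each $\psi_m:\R\to[0,\infty]$ is lower semicontinuous, $1/K$-strongly convex, and vanishes at a point $\ain_m$. Moreover $|\ain|^2\le Kn$ and $|\ain|_\infty\le K\log n$.
\item \textbf{Overparameterization} (only for \eqref{eq:I}): $p\ge(1+1/K)n$, $\phi$ is not affine, and each $\psi_m$ has a $K$-Lipschitz derivative.
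\end{enumerate}
\end{assumptions}

The mean of $x$ may thus be as large in norm as its fluctuation. The activation may be ReLU, leaky ReLU, GELU or $\tanh$, or any function with bounded first and third derivatives.

\subsection{Stochastic Mirror Descent and Implicit Regularization}

On a solvable linear system, Stochastic Mirror Descent (SMD) with a small step size converges to the solution nearest to its initialization in Bregman divergence \cite{azizan}. Let $\Psi$ be the Bregman divergence from $\ain$ of a separable mirror. Then \eqref{eq:I} is the limit of SMD run on features and labels from which the training means have been subtracted. The case $\Psi(a)=|a|^2/2$ is gradient descent started at zero.

\section{Related Works}\label{sec:related}

For one hidden layer, the test error in the proportional regime was computed in \cite{mm}, and \cite{hl,ms} proved that the features may be replaced by Gaussian vectors under general losses. Deep models with Gaussian weights were analyzed in \cite{bosch,s23}. The paper \cite{s24} expresses the error of ridge regression on centered Lipschitz features through their population covariances. Spectra of feature Gram matrices were found for deep networks with centered activations in \cite{fw}, and for one layer with random biases in \cite{alp}. The closest work to ours is \cite{agh}.

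Universality in the weight law has also been studied for the output of an untrained network at finitely many inputs \cite{celli,gkr}. The second of these papers uses a Lindeberg exchange of the weights. Such results do not control a readout fitted to a number of samples comparable to the width. For Gaussian mixture data, \cite{alc,gu} design ternary networks by matching kernels that are averaged over the weights, which corresponds to infinite width.

In the negative direction, Louart, Liao and Couillet \cite{llc} observed from the kernel of a quadratic activation that $\pm1$ weights can fail to separate Gaussian classes that differ in covariance. Theorem \ref{thm:fail}(a) is built on their observation.

\section{Main Results}\label{sec:results}

Our main result says that the test error depends asymptotically neither on the realization of the hidden weights nor on their law.

\begin{theorem}\label{thm:main}
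Let Assumptions \ref{ass} hold and let the readout be trained by \eqref{eq:I} or \eqref{eq:R}. If $L=1$, assume also that every $\psi_m$ is quadratic. There are a constant $c>0$ depending only on $L$ and deterministic numbers $\tau_n$ such that, for every admissible weight law,
\[
\PP\bigl(|\cE-\tau_n|>n^{-c}\bigr)\to0 .
\]
In particular, if Gaussian $W^1,\dots,W^L$ are replaced by $\sign(W^1),\dots,\sign(W^L)$ before the readout is trained, the test error changes by at most $2n^{-c}$ w.h.p.
\end{theorem}

\begin{remark}
For $y\in\{\pm1\}$, take $\cT(y,t)=\min\{\kappa,(\kappa-yt)_+\}$ with $\kappa=n^{-c/2}$. The quantized and Gaussian classifiers then satisfy, w.h.p.,
\[
\PP_{x,y}\bigl(yf^{\rm quant}(x)\le0\bigr)\le\PP_{x,y}\bigl(yf^{\rm Gauss}(x)\le\kappa\bigr)+2\kappa,
\]
and the same holds with the two exchanged.
\end{remark}

\begin{remark}\label{rem:teacher}
In \cite{agh} the labels are $y=a_*\cdot h(x)$ and so depend on the weights. For \eqref{eq:I} with the squared test loss, the substitution $a\mapsto a-a_*$ turns this into the problem with $y=0$ and a shifted $\Psi$. Theorem \ref{thm:main} therefore applies conditionally on $a_*\sim\cN(0,I_p)$.
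\end{remark}

For gradient descent with these labels the limit is explicit. Let $\mu_0=|\E x|$ and $s_0^2=\E|x-\E x|^2$. With independent $\xi\sim\cN(0,\mu_{\ell-1}^2)$ and $Z\sim\cN(0,1)$, define
\begin{align*}
\mu_\ell^2&=\E_\xi\bigl(\E_Z\phi(\xi+s_{\ell-1}Z)\bigr)^2,& s_\ell^2&=\E_\xi\Var_Z\phi(\xi+s_{\ell-1}Z),\\
\alpha_\ell(\xi)&=\bigl(\E_Z\phi'(\xi+s_{\ell-1}Z)\bigr)^2,&\beta_\ell(\xi)&=\Var_Z\phi(\xi+s_{\ell-1}Z)-s_{\ell-1}^2\alpha_\ell(\xi).
\end{align*}

\begin{theorem}\label{thm:formula}
Under Assumptions \ref{ass}, consider \eqref{eq:I} with $\Psi(a)=|a|^2/2$, the labels of Remark \ref{rem:teacher} and the squared test loss. Suppose that $n/d_\ell\to\kappa_\ell$, that $\mu_0$ and $s_0$ converge (we use their limits below), and that the spectral distribution of the Gram matrix of the $x_i-\E x$ converges in probability to a deterministic law $\pi_0$. For $\ell=1,\dots,L$ and $t>0$, the system
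\begin{equation}\label{eq:system}
(m,k)=\int\frac{(1,u)\,\pi_{\ell-1}(du)}{t+\E_\xi\dfrac{\alpha_\ell(\xi)u+\beta_\ell(\xi)}{1+\kappa_\ell(\alpha_\ell(\xi)k+\beta_\ell(\xi)m)}}
\end{equation}
has a unique positive solution, and $m=\int(u+t)^{-1}\pi_\ell(du)$ defines a probability measure $\pi_\ell$. For every admissible weight law,
\[
\cE\to\Bigl(\int u^{-1}\pi_L(du)\Bigr)^{-1}\quad\text{in probability.}
\]
\end{theorem}

The last theorem shows that two of our hypotheses cannot simply be removed.

\begin{theorem}\label{thm:fail}
Let $L=1$ and $\cT(y,t)=|y-t|$, and train by \eqref{eq:I} with $\Psi(a)=|a|^2/2$. Consider either of the following problems.
\begin{enumerate}
\item[(a)] $\phi(t)=t_+$, $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim\cN(0,(I+yD/2)/d)$. Here $d$ is even and $D$ is diagonal with entries $\pm1$ and trace zero.
\item[(b)] $\phi(t)=t_+-1/\sqrt{2\pi}$, $y=1$, $x\sim\cN(0,I/d)$, and $b$ is fixed at zero.
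\end{enumerate}
With $\pm1$ weights, every readout has $\cE\ge1$, at every width and sample size. On the other hand, for every $\epsilon>0$ there are integers $k_1,k_2\ge2$ such that, for $n=k_1d$, $p=k_2n$ and all large $d$, Gaussian weights give $\cE\le\epsilon$ with probability at least $1-\epsilon$.
\end{theorem}

\section{Our approach and contributions}\label{sec:approach}

The argument of \cite{agh} replaces the features by Gaussian vectors and linearizes their covariance. The lack of such a Gaussian Equivalence for non-centered features is the obstacle identified there. We avoid it by comparing the two nonlinear networks directly. We exchange one weight at a time in the optimal value of the training problem, following Lindeberg's method \cite{chatterjee,hs}, and we recover the test error by perturbing the objective, as in \cite{hl}.

There are about $n^2$ weights and the optimal value is of order $n$. With three matching moments, direct estimates bound each exchange by about $1/n$, which just fails. We gain a factor $n^{-1/2}$ in two ways. First, on average over a layer, the relevant derivatives are smaller than their pointwise bounds. This is where the LCP and the intercept enter. Second, the response of the trained readout to a single weight is spread over all coordinates and all samples. We prove this by leaving out a neuron or a sample, in the spirit of \cite{elk}. Neither argument uses a model for the labels.

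To reach ReLU we smooth the layers from the last to the first, at rapidly decreasing scales. We show that each step changes the centered features little in operator norm. Throughout, we avoid any appeal to concentration of general Lipschitz functions of the weights, which fails for signs.

\section{Conclusion and Future Works}

For concentrated data, one-bit hidden layers are asymptotically lossless in nonlinear deep Random Features models, whatever the labels are. Our normalization and our intercept differ from \cite{agh}, so their statement is not literally a special case of ours. We have not treated non-separable mirrors, interpolation with mirrors of unbounded curvature, or non-quadratic mirrors with a single hidden layer. We have computed $\tau_n$ only in the setting of Theorem \ref{thm:formula}, and the exponent $c$ is not optimized. In view of Theorem \ref{thm:fail}, it would be interesting to determine exactly which mixtures allow lossless quantization.

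\appendix

\section{Scheme of the proof of Theorem \ref{thm:main}}

Appendix \ref{app:conc} contains three concentration estimates. Appendix \ref{app:smooth} proves universality when the activation, the mirror and the losses are smooth. Appendix \ref{app:remove} reduces Theorem \ref{thm:main} to that case. Here we fix the notation. In Appendices \ref{app:conc} and \ref{app:smooth}, the weight law may be any mixture of two admissible laws.

\paragraph{Centering.} For a function $u$ of the input, let $\bar u=\E_xu(x)$ and $\wt u=u-\bar u$, with the weights held fixed. Since $b$ is free, we may write
\[
f=\theta\cdot\Phi,\qquad \Phi(x)=(n^{-1/2},\wt h(x)),\qquad \theta=(\theta_0,a)\in\R^{1+p}.
\]
We embed $\R^p$ in $\R^{1+p}$ by setting coordinate $0$ to zero.

\paragraph{One measure for training and testing.} Let $\nu$ be the disjoint sum of the counting measure on the training set and $n$ times the law of $(x,y)$. Its mass is $2n$. Write $\ip\rho u=\int\rho u\,d\nu$, and let $\nn\rho$ be the $L^2(\nu)$ norm. For vector-valued $u$, put $\nn u=\sup_{|v|=1}\nn{v\cdot u}$, so that $|\ip\rho u|\le\nn\rho\nn u$. Let $\rho^\flat$ equal $\rho$ on the training part and $\rho-\ip\rho1/n$ on the population part. Then
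\begin{equation}\label{eq:flat}
\ip\rho{\wt u}=\ip{\rho^\flat}u,\qquad\ip{\rho^\flat}1=0 .
\end{equation}

\paragraph{Orders of magnitude.} Let $B\in[1,n]$ be a parameter that will bound derivatives. We write $X\prec\alpha$, or $X=O_\prec(\alpha)$, if
\[
(\E|X|^q)^{1/q}\le C_{q,\epsilon}\,n^\epsilon B^{C}\alpha\qquad\text{for all } q\ge1,\ \epsilon>0,
\]
uniformly in all indices, with an exponent $C$ depending only on $L$. For random $Y\ge0$, $X\prec Y$ means $X/(Y+n^{-10})\prec1$. For a function, $u\prec\alpha$ means that the bound holds at each training point and at a fresh sample.

These bounds are preserved by products, by averages and by maxima over polynomially many indices. If $\rho\prec1$ and $u\prec n^C$, then $\nn{\rho u}\prec\nn u$, because the set where $|\rho|>n^\epsilon B^C$ contributes less than any power of $n$. An event has \emph{overwhelming probability} if its complement has probability smaller than any power of $n$.

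\paragraph{Standard bounds.} Let $u$ be a fixed $\Lambda$-Lipschitz map from $\R^d$ to a space of dimension at most $Kn$. The net argument for matrices with independent subgaussian rows \cite{versh} gives, for $t\ge C$,
\begin{equation}\label{eq:net}
\PP(\|W^\ell\|>t\sqrt n)\le e^{-ct^2n},\qquad\PP(\nn{\wt u}>t\Lambda)\le e^{-ct^2n}.
\end{equation}
So all $h^\ell$ and $z^\ell/\sqrt{d_\ell}$ are $\Lambda$-Lipschitz for a random $\Lambda$. Both $\Lambda$ and $\nn\Phi$ are $O_\prec(1)$, and both are at most a constant with overwhelming probability. By the assumption on $\E x$ and Hoeffding's inequality, $z_j^\ell\prec1$ and $h_j^\ell\prec n^{-1/2}$, including for $h^0=x$. None of these bounds involves $B$.

\section{Concentration Estimates}\label{app:conc}

Following \cite{haj}, we call $\Omega\ge0$ a \emph{slope} of $u$ if $|u(x)-u(x')|\le(\Omega(x)+\Omega(x'))|x-x'|$ for all $x,x'$. Part (a) below is a known type of argument; compare \cite{bnt}.

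\begin{lemma}\label{lem:slope}\leavevmode
\begin{enumerate}
\item[(a)] If a real function $u$ has slope $\Omega$, then $(\E_x|\wt u|^q)^{1/q}\le C_qn^{-1/2}(\E_x\Omega^{2q})^{1/2q}$.
\item[(b)] Let $u$ be a function of the input, determined by the weights, with at most $Kn$ coordinates. If $\wt u\prec\alpha$ and $n\|\Cov_xu\|\prec\alpha^2$, then $\nn{\wt u}\prec\alpha$. Both hypotheses hold if $u$ has a slope $\Omega\prec\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m$ be a median of $u$. The set $A=\{u\le m,\ \Omega\le4\E_x\Omega\}$ has probability at least $1/4$. By the LCP, every $L^q$ norm of $\dist(x,A)$ is therefore $O(n^{-1/2})$. Now use $(u-m)_+\le(\Omega+4\E_x\Omega)\dist(x,A)$ and Cauchy--Schwarz, and repeat for $-u$.

(b) For independent positive semidefinite $k\times k$ matrices $Y_i$, \cite[Theorem A.1]{cgt} gives
\[
\bigl(\E\|\textstyle\sum_i Y_i\|^q\bigr)^{1/q}\le2\|\sum_i\E Y_i\|+C(q+\log k)\bigl(\E\max_i\|Y_i\|^q\bigr)^{1/q}.
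\]
Apply this to $Y_i=\wt u(x_i)\wt u(x_i)^T$, conditionally on the weights. The last claim is (a) applied to $v\cdot u$ for unit vectors $v$.
\end{proof}

The next lemma derives concentration in the weights from concentration in the data.

\begin{lemma}\label{lem:iso}
Let $w$ be a row of $W^\ell$ and $u(x)=\chi(w\cdot h^{\ell-1}(x))$, where $\chi$ is $B$-Lipschitz or is the square of an activation. Let $\rho\in L^2(\nu)$ be random, and let $w$ be independent of $\rho$, the data and the lower layers jointly. Then $\ip\rho{\wt u}\prec\nn\rho$.
\end{lemma}

\begin{proof}
Condition on the lower layers, and let $\Lambda$ be the Lipschitz constant of $h^{\ell-1}$. Suppose that $\chi$ is $1$-Lipschitz and $\nn\rho=1$. Take $n$ independent copies of $w$, forming a matrix $V$, and let $u_1,\dots,u_n$ be the corresponding functions. The map $(u_r)_{r\le n}$ is $\Lambda\|V\|$-Lipschitz. If $|\ip\rho{\wt u_r}|>t^2\Lambda$ for all $r$, then $\nn{(\wt u_r)_r}>t^2\Lambda\sqrt n$. By Jensen's inequality, conditional independence and \eqref{eq:net},
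\[
\PP\bigl(|\ip\rho{\wt u}|>t^2\Lambda\bigr)^n\le\E\Bigl[\PP\bigl(|\ip\rho{\wt u}|>t^2\Lambda\mid\rho,\text{data}\bigr)^n\Bigr]\le2e^{-ct^2n}
\]
for $t\ge C$. Take $n$-th roots. For $\chi=\phi^2$, apply this to the $O(n^\epsilon)$-Lipschitz function $\min(\phi^2,n^{2\epsilon})$. The truncation error is smaller than any power of $n$.
\end{proof}

Let $U:\R^{d_\ell}\to\R^p$ be the map computed by layers $\ell+1,\dots,L$. For $\ell=L$ it is the identity. Put $S_r(u,v)=D^rU(u)[v,\dots,v]$.

\begin{lemma}\label{lem:upper}
Suppose that the activations above layer $\ell$ have derivatives of orders $1,\dots,5$ bounded by $B$. Then $\sup_u\|DU(u)\|\prec1$. Moreover, there are variables $\Omega(u,v)$ determined by those layers, with $\Omega(u,v)\prec1$ uniformly over deterministic $u$ and unit $v$, such that $|S_r(u,v)|\le\Omega(u,v)$ for $1\le r\le5$ and, for all $u'$,
\begin{align*}
|S_1(u',v)-S_1(u,v)|&\le\Omega(u,v)\,|u'-u|,\\
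|S_2(u',v)-S_2(u,v)|&\le(\Omega(u,v)+\Omega(u',v))\,|u'-u|.
\end{align*}
If $\ell<L$, then also $|S_1(u,v)|_\infty\prec n^{-1/2}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:net}. The others are trivial for the identity, and we add one layer at a time. Let the new layer have weights $W$ and width $k$. Put $\zeta_0=WU(u)$ and $\zeta_r=WS_r(u,v)$. Since $W$ is independent of $S_r$, Hoeffding's inequality gives $|\zeta_r|_\infty\prec1$ for $r\ge1$. By Fa\`a di Bruno's formula, the new $S_r$ is $k^{-1/2}$ times a sum of entrywise products $\phi^{(i)}(\zeta_0)\zeta_{r_1}\cdots\zeta_{r_i}$. So its entries are $O_\prec(n^{-1/2})$.

Let hats denote values at $u'$. Then $k^{-1/2}|\hat\zeta_r-\zeta_r|$ is controlled by $\|W\|$ and the induction hypothesis. For $r=1,2$,
\[
\phi'(\hat\zeta_0)\hat\zeta_r-\phi'(\zeta_0)\zeta_r=\phi'(\hat\zeta_0)(\hat\zeta_r-\zeta_r)+(\phi'(\hat\zeta_0)-\phi'(\zeta_0))\zeta_r .
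\]
This needs the maximum norm only at $u$, and proves the bound for $S_1$. The other term of $S_2$ is $\phi''(\zeta_0)\zeta_1^2$. It is treated in the same way using $\hat\zeta_1^2-\zeta_1^2=(\hat\zeta_1+\zeta_1)(\hat\zeta_1-\zeta_1)$, which also needs $|\hat\zeta_1|_\infty$. A product of a factor at $u$ and a factor at $u'$ is at most the sum of their squares.
\end{proof}

We apply this at points $u(x)$ that are independent of the upper layers and $O_\prec(1)$-Lipschitz in $x$. By Lemma \ref{lem:slope}, the functions $S_r=S_r(u(x),e_j)$ then satisfy
\begin{equation}\label{eq:S}
\nn{\wt S_1}+\nn{\wt S_2}\prec1 .
\end{equation}

\section{Universality for Smooth Problems}\label{app:smooth}

Consider
\[
\cH(\theta)=\sum_{m=0}^p\psi_m(\theta_m)+\int\cL(y,\theta\cdot\Phi)\,d\nu,\qquad F=\min_\theta\cH(\theta),
\]
where the loss on the population part of $\nu$ may differ from the loss on the training part. We call the problem \emph{$B$-smooth} if the following hold.
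\begin{itemize}
\item The activations may differ between layers. Their Lipschitz constants and values at zero are $O(1)$, and their derivatives of orders $1,\dots,5$ are bounded by $B$. We denote each of them by $\phi$.
\item $B^{-1}\le\psi_m''\le B$, and $|\psi_m'''|$, $|\psi_m'(0)|$, $|\psi_m(0)|$ are at most $B$. The function $\psi_0$ is quadratic. If $L=1$, all $\psi_m$ are quadratic.
\item The losses are convex in the second argument. Their derivatives of orders $2,\dots,5$ are bounded by $B$, and $|\cL(y,0)|+|\cL'(y,0)|\le B(1+y^2)$. We omit the argument $y$.
\end{itemize}

\begin{proposition}\label{prop}
For a $B$-smooth problem, $\Var F\prec n$. The values of $\E F$ under any two admissible laws differ by $O_\prec(\sqrt n)$.
\end{proposition}

From now on $\theta$ is the minimizer, $f=\theta\cdot\Phi$ and $\lambda=\cL'(f)$. Strong convexity gives, for every $\theta'$,
\begin{equation}\label{eq:sc}
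|\theta-\theta'|\le B|\nabla\cH(\theta')|,\qquad0\le\cH(\theta')-F\le B|\nabla\cH(\theta')|^2 .
\end{equation}
Taking $\theta'=0$ gives $\theta\prec\sqrt n$. By the LCP, $f\prec1$ at a fresh sample.

\subsection{Removing a sample or a neuron}

To remove a sample is to delete it from $\nu$. To remove neuron $j$ of layer $\ell\ge1$ is to replace $h_j^\ell$ by zero. A superscript $\circ$ refers to the reduced problem.

\begin{lemma}\label{lem:cavity}
We have $f\prec1$, $\lambda\prec1$ and $\Var F\prec n$. For either kind of removal,
\begin{equation}\label{eq:stab}
|\theta-\theta^\circ|+\nn{f-f^\circ}+\nn{\lambda-\lambda^\circ}\prec1 .
\end{equation}
For every neuron and every $B$-Lipschitz $\chi$,
\begin{equation}\label{eq:lam}
\ip\lambda{\wt{\chi(z^\ell_j)}}\prec\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: A sample.} Sample $i$ is fresh for $\theta^\circ$, so $f^\circ(x_i)\prec1$. Hence $\nabla\cH(\theta^\circ)=\cL'(f^\circ(x_i))\Phi(x_i)\prec1$. Now \eqref{eq:sc} gives \eqref{eq:stab}, $f(x_i)\prec1$ and $F-F^\circ\prec1$. Thus $f,\lambda\prec1$. The same proof applies to a network with a neuron removed.

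\textbf{Step 2: A neuron.} Write $h_j=h_j^\ell$. Let $w$ be its incoming weights and, if $\ell<L$, let $w^{\rm out}$ be column $j$ of $W^{\ell+1}$. The reduced problem is independent of both. By Taylor's formula and Lemma \ref{lem:upper}, $\Phi=\Phi^\circ+\wt\Delta$ with
\[
\Delta=h_jS_1+\tfrac12h_j^2S_2+O_\prec(n^{-3/2}),
\]
where $S_r$ is evaluated at the reduced layer in the direction $e_j$.

We have $\theta^\circ\cdot S_1\prec1$. Indeed, if $\ell=L$, this is $\theta_j^\circ$, the minimizer of $\psi_j$. If $\ell<L$, then $S_1=Jw^{\rm out}$, where $J$ is the Jacobian of $z^{\ell+1}\mapsto h$ in the reduced network. Here $\|J\|\prec n^{-1/2}$ and $w^{\rm out}$ is independent of $(J,\theta^\circ)$, so Hoeffding's inequality applies. It follows that $\theta^\circ\cdot\wt\Delta\prec n^{-1/2}$.

For $r=1,2$, we use \eqref{eq:flat}, Lemma \ref{lem:iso} and \eqref{eq:S} to get
\begin{equation}\label{eq:hr}
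\ip{\lambda^\circ}{\wt{h_j^rS_r}}=\ip{\lambda^\circ}{\wt{h_j^r}}\,\bar S_r+\ip{\lambda^{\circ\flat}h_j^r}{\wt S_r}\prec n^{(1-r)/2}.
\end{equation}
Therefore
\[
\nabla\cH(\theta^\circ)=\ip{\cL'(f^\circ+\theta^\circ\cdot\wt\Delta)-\lambda^\circ}\Phi+\ip{\lambda^\circ}{\wt\Delta}\prec1,
\]
and \eqref{eq:stab} follows from \eqref{eq:sc}. Lemma \ref{lem:iso} gives \eqref{eq:lam} with $\lambda^\circ$ in place of $\lambda$, and \eqref{eq:stab} transfers it to $\lambda$.

\textbf{Step 3: The variance.} For a neuron, \eqref{eq:sc}, a first-order expansion of $\cL$, and \eqref{eq:hr} with $r=2$ give
\[
F-F^\circ=\theta^\circ\cdot\ip{\lambda^\circ}{\wt{h_jS_1}}+O_\prec(1).
\]
If $\ell=L$, the first term is $\theta_j^\circ\ip{\lambda^\circ}{\wt h_j}\prec1$. Otherwise it is linear in $w^{\rm out}$, so it has mean zero given all other variables. Reveal the samples one at a time, then the rows of $W^1$, then those of $W^2$, and so on. Each martingale increment of $F$ equals that of $F-F^\circ$ for the corresponding removal. The linear term drops out because $w^{\rm out}$ has not yet been revealed. There are $O(n)$ increments and each is $O_\prec(1)$.
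\end{proof}

\subsection{Changing one weight}

Add $t$ to the entry $W^\ell_{jk}$, keeping $\theta$ equal to the minimizer at $t=0$. Let $\Phi^{(r)}=\partial_t^r\Phi$ and $f_r=\theta\cdot\Phi^{(r)}$. Let $A(t)$, $g(t)$ and $M(t)$ be the value, gradient and Hessian of the perturbed objective at $\theta$. Note that $g(0)=0$ and $M(t)\succeq I/B$.

In layer $\ell$ only $h_j^\ell$ changes. Its $r$-th derivative is
\[
\varepsilon_r=d_\ell^{-1/2}(h_k^{\ell-1})^r\phi^{(r)}(z_j^\ell)\prec n^{-(r+1)/2}.
\]
Put $S=S_1(h^\ell,e_j)$. Fa\`a di Bruno's formula and Lemma \ref{lem:upper} give
\begin{equation}\label{eq:lead}
\partial_t^rh=\varepsilon_rS+O_\prec(n^{-(r+2)/2}),\qquad1\le r\le5 .
\end{equation}
So $\Phi^{(r)}\prec n^{-(r+1)/2}$, $\nn{\Phi^{(r)}}\prec n^{-r/2}$ and $f_r\prec n^{-r/2}$. Differentiating under the integral and using $\nn\Phi\prec1$, we obtain, for $r\ge1$,
\begin{equation}\label{eq:crude}
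A^{(r)}\prec n^{1-r/2}\ \ (r\le5),\qquad g^{(r)}\prec n^{(1-r)/2}\ \ (r\le3),\qquad\|M^{(r)}\|\prec n^{-r/2}\ \ (r\le2).
\end{equation}
These bounds hold at any $t\prec1$ that is independent of the data and of the upper layers. In the next two lemmas $t=0$, and $g_r=g^{(r)}(0)$. Explicitly,
\begin{align*}
g_1&=\ip{\cL''(f)f_1}\Phi+\ip\lambda{\Phi^{(1)}},\\
g_2&=\ip{\cL''(f)f_2+\cL'''(f)f_1^2}\Phi+2\ip{\cL''(f)f_1}{\Phi^{(1)}}+\ip\lambda{\Phi^{(2)}}.
\end{align*}

\begin{lemma}\label{lem:avg}
In root mean square over the entries $(j,k)$ of $W^\ell$, we have $\nn{f_r}\prec n^{-r/2}$ for $r\le4$, and $|g_r|\prec n^{-r/2}$ for $r\le2$.
\end{lemma}

\begin{proof}
Pointwise, $\sum_j(\theta\cdot S)^2=|DU(h^\ell)^Ta|^2\prec n$. With \eqref{eq:lead}, this gives the first claim. It also bounds all terms of $g_r$ except $\ip\lambda{\Phi^{(r)}}$.

For that term, put $\alpha_k=(\sqrt n\,h_k^{\ell-1})^r$ and $\beta_j=\phi^{(r)}(z_j^\ell)$. By \eqref{eq:lead}, it suffices to bound $\ip{\lambda^\flat}{\alpha_k\beta_jS}$ by $O_\prec(\sqrt n)$ in root mean square. By \eqref{eq:flat},
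\[
\ip{\lambda^\flat}{\alpha_k\beta_jS}=\ip{\wt\alpha_k}{\lambda^\flat\beta_jS}+\bar\alpha_k\ip{\lambda^\flat\beta_j}{\wt S}+\bar\alpha_k\ip\lambda{\wt\beta_j}\,\bar S .
\]
The last two terms are $O_\prec(\sqrt n)$ by \eqref{eq:S} and \eqref{eq:lam}. For $r\le2$ the vector $\alpha$ has the slope $\Lambda\sqrt n\,(1+\sqrt n|h^{\ell-1}|_\infty)$, so $\nn{\wt\alpha}\prec\sqrt n$ by Lemma \ref{lem:slope}. Hence
\[
\sum_k|\ip{\wt\alpha_k}{\lambda^\flat\beta_jS}|^2\le\nn{\wt\alpha}^2\int|\lambda^\flat\beta_jS|^2\,d\nu\prec n^2 .\qedhere
\]
\end{proof}

Let $M=M(0)$ and $\dot\theta=-M^{-1}g_1$. By \eqref{eq:crude}, $\dot\theta\prec1$.

\begin{lemma}\label{lem:deloc}
We have $\dot\theta\cdot\Phi\prec n^{-1/2}$. If $L\ge2$, then also $\dot\theta_m\prec n^{-1/2}$ for $1\le m\le p$.
\end{lemma}

\begin{proof}
At a fresh sample the first claim is the LCP. For the rest we remove sample $i$, or neuron $m$ of layer $L$.

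\textbf{Step 1: Two consequences of \eqref{eq:stab}.} In both cases $\nn{f_1-f_1^\circ}\prec n^{-1/2}$. Comparing the formula for $g_1$ term by term with its reduced version gives
\begin{equation}\label{eq:g1}
g_1-g_1^\circ\prec n^{-1/2},
\end{equation}
where coordinate $m$ is excluded if a neuron is removed. Next, suppose that $v$ satisfies $v\cdot\Phi\prec n^{-1/2}$, and that $v_{m'}\prec n^{-1/2}$ for $m'$ in a set $I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hess}
\sum_{m'\in I}\bigl|v_{m'}(\psi_{m'}''(\theta_{m'})-\psi_{m'}''(\theta_{m'}^\circ))\dot\theta_{m'}\bigr|+\int\bigl|(v\cdot\Phi)(\cL''(f)-\cL''(f^\circ))(\dot\theta\cdot\Phi)\bigr|\,d\nu\prec n^{-1/2}.
\end{equation}

\textbf{Step 2: Sample $i$.} Let $\rho=(M^\circ)^{-1}\Phi(x_i)$. By the LCP, $\rho\cdot v\prec n^{-1/2}|v|$ whenever sample $i$ is independent of $v$ and the reduced problem. So $|\rho|_\infty$ and $\rho\cdot g_1^\circ$ are $O_\prec(n^{-1/2})$, as is $\rho\cdot\Phi$ away from sample $i$. Multiply $M\dot\theta=-g_1$ by $\rho$. Using \eqref{eq:g1}, and \eqref{eq:hess} with sample $i$ deleted, we get
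\[
\bigl(1+\cL''(f(x_i))\,\rho\cdot\Phi(x_i)\bigr)\,\dot\theta\cdot\Phi(x_i)\prec n^{-1/2}.
\]
The factor in parentheses is at least one.

\textbf{Step 3: Coordinate $m$.} Let $\rho=(M^\circ)^{-1}\ip{\cL''(f^\circ)\Phi_m}{\Phi^\circ}$, so that $\rho_m=0$. By Lemma \ref{lem:iso}, $\rho\cdot v\prec n^{-1/2}|v|$ whenever $v$ does not depend on row $m$ of $W^L$. Put $\pi=e_m-\rho$. Then $|\rho|_\infty$ and $\pi\cdot\Phi$ are $O_\prec(n^{-1/2})$. By \eqref{eq:g1}, so is $\rho\cdot g_1$.

Form $\hat M$ from $M$ by replacing $\cL''(f)$ with $\cL''(f^\circ)$, and $\psi_{m'}''(\theta_{m'})$ with $\psi_{m'}''(\theta_{m'}^\circ)$ for $m'\ne m$. By the choice of $\rho$, we have $\hat M\pi=\kappa e_m$ with $\kappa=\pi\cdot\hat M\pi\ge1/B$. Hence, by \eqref{eq:hess},
\[
\kappa\dot\theta_m=-\pi\cdot g_1-\pi\cdot(M-\hat M)\dot\theta=-(g_1)_m+O_\prec(n^{-1/2}).
\]
It remains to bound the two terms of $(g_1)_m$. The first is $\ip{\cL''(f^\circ)f_1^\circ}{\Phi_m}+O_\prec(n^{-1/2})$, which is $O_\prec(n^{-1/2})$ by Lemma \ref{lem:iso}. The second is $\ip\lambda{\Phi_m^{(1)}}$. If $\ell<L$, then $\Phi^{(1)}_m\prec n^{-3/2}$ by the last claim of Lemma \ref{lem:upper}, which suffices. If $\ell=L$, the term vanishes unless $j=m$. In that case, with $\beta=\phi'(z_m^L)$, it equals
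\[
p^{-1/2}\bigl(\ip{\lambda^\flat h_k^{L-1}}{\wt\beta}+\bar\beta\ip\lambda{\wt h_k^{L-1}}\bigr).
\]
The first pairing is $O_\prec(1)$ by \eqref{eq:stab} and Lemma \ref{lem:iso}. The second is $O_\prec(1)$ by \eqref{eq:lam} for layer $L-1$. This is the only use of $L\ge2$.
\end{proof}

\subsection{The exchange}

\begin{proof}[Proof of Proposition \ref{prop}]
The variance was bounded in Lemma \ref{lem:cavity}. Let $w'$ be an independent admissible weight and $t=w'-W_{jk}^\ell$. Let $F(t)$ be the optimal value after adding $t$ to $W^\ell_{jk}$.

\textbf{Step 1: A Newton step.} By \eqref{eq:crude}, $\vartheta=-M(t)^{-1}g(t)$ equals $t\dot\theta+O_\prec(n^{-1/2})$ in Euclidean norm. By Lemma \ref{lem:deloc}, $\vartheta\cdot\Phi\prec n^{-1/2}$, also for the perturbed $\Phi$, and $\vartheta_m\prec n^{-1/2}$ whenever $\psi_m$ is not quadratic. By Taylor's formula, the perturbed objective at $\theta+\vartheta$ is within $O_\prec(n^{-1/2}|\vartheta|^2)$ of its quadratic approximation at $\theta$. Its gradient there is $O_\prec(n^{-1/2}|\vartheta|)$. So \eqref{eq:sc} gives
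\[
F(t)=A(t)-\tfrac12g(t)\cdot M(t)^{-1}g(t)+O_\prec(n^{-1/2}|g_1|^2+n^{-3/2}).
\]

\textbf{Step 2: Expansion in $t$.} By \eqref{eq:crude}, $g(t)=tg_1+\frac12t^2g_2+O_\prec(1/n)$ with $g_1\prec1$ and $g_2\prec n^{-1/2}$. Also $M(t)^{-1}=M^{-1}+tR+O_\prec(1/n)$ in operator norm, where $R=-M^{-1}M'(0)M^{-1}$ and $\|R\|\prec n^{-1/2}$. Multiplying out,
\[
g(t)\cdot M(t)^{-1}g(t)=t^2g_1\cdot M^{-1}g_1+t^3g_1\cdot(M^{-1}g_2+Rg_1)+O_\prec(|g_2|^2+|g_1|/n+n^{-3/2}).
\]
Moreover, $A(t)$ is its cubic Taylor polynomial plus $t^4A^{(4)}(0)/24+O_\prec(n^{-3/2})$. Each term of $A^{(4)}(0)$ has the form $\int\cL^{(i)}(f)f_{r_1}\cdots f_{r_i}\,d\nu$ with $r_1+\dots+r_i=4$. Bounding one factor in $L^2(\nu)$ and the others pointwise gives $A^{(4)}(0)\prec\sum_{r=1}^4n^{(r-3)/2}\nn{f_r}$.

So $F(t)$ is a cubic polynomial in $w'$, with coefficients independent of $w'$, up to an error
\[
O_\prec\Bigl(n^{-3/2}+n^{-1/2}|g_1|^2+|g_2|^2+\sum_{r=1}^4n^{(r-3)/2}\nn{f_r}\Bigr).
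\]
By Lemma \ref{lem:avg}, the sum of these errors over all $O(n^2)$ weights is $O_\prec(\sqrt n)$.

\textbf{Step 3: Interpolation.} Draw each weight independently from the first law with probability $s$, and from the second law otherwise. Then $\frac d{ds}\E F$ is the sum, over all weights, of the difference between the values of $\E F(t)$ under the two laws of $w'$. Admissible laws share their first three moments, so the polynomials cancel. Integrate over $s\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:test}
Consider a $B$-smooth problem with zero loss on the population part. Let $\cT$ satisfy the conditions on the losses, except possibly convexity. There is a number $\tau_n$, the same for all admissible laws, with $\E|\cE-\tau_n|\prec n^{-1/4}$.
\end{lemma}

\begin{proof}
Writing $\cT=(\cT+Bt^2)-Bt^2$, we may assume that $\cT$ is convex. Let $F_s$ be the optimal value when the population loss is $s\cT$, where $s=n^{-1/4}$. At the minimizer $\theta$ of the original problem, the new objective equals $F_0+sn\cE$ and has gradient $O_\prec(s\sqrt n)$. By \eqref{eq:sc}, $\cE=(F_s-F_0)/(sn)+O_\prec(s)$. Let $\tau_n$ be the expectation of this ratio under Gaussian weights, and apply Proposition \ref{prop} to $F_s$ and $F_0$.
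\end{proof}

\section{Removing the Smoothness Assumptions}\label{app:remove}

\subsection{Activations}

Let $x,x'$ be independent inputs. In the original network, with overwhelming probability,
\begin{equation}\label{eq:geom}
|h^\ell(x)|^2=\mu_\ell^2+s_\ell^2+o(1),\qquad h^\ell(x)\cdot h^\ell(x')=\mu_\ell^2+o(1).
\end{equation}
For $\ell=0$ this is the LCP. For $\ell\ge1$, given the inputs and the lower layers, both quantities are averages of i.i.d.\ subexponential terms. They concentrate by Bernstein's inequality. Their means are identified by Lyapunov's central limit theorem, since $|h^{\ell-1}|_\infty\prec n^{-1/2}$.

The map $(\mu_{\ell-1},s_{\ell-1})\mapsto(\mu_\ell,s_\ell)$ is continuous. It preserves $s>0$ because $\phi$ is not constant. By compactness, $s_\ell\ge c>0$ uniformly in $n$.

\begin{lemma}\label{lem:anti}
For $n^{-1/8}\le\kappa\le1$, we have $\sup_u\PP_x(|z_j^\ell(x)-u|\le\kappa)\prec\sqrt\kappa$.
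\end{lemma}

\begin{proof}
Fix a smooth $\chi$ with $1_{[-2,2]}\le\chi\le1_{[-3,3]}$. Let $v=h^{\ell-1}(x)-h^{\ell-1}(x')$, and let $w$ be row $j$ of $W^\ell$. The square of the supremum is at most $N(w)=\E_{x,x'}\chi(w\cdot v/\kappa)$. The Berry--Esseen theorem gives $\PP_w(|w\cdot v|\le3\kappa)\le C(\kappa+|v|_\infty)/|v|$. So $\E_wN\prec\kappa$ by \eqref{eq:geom}.

Condition on the lower layers. Since $\|\E_{x,x'} vv^T\|\prec1/n$, the function $N$ is $O_\prec(\kappa^{-1}n^{-1/2})$-Lipschitz, and its Hessian has norm at most some $\kappa'\prec\kappa^{-2}/n$. On $[-K,K]^{d_{\ell-1}}$, both $N+\kappa'|w|^2$ and $\kappa'|w|^2$ are therefore convex and $O_\prec(\kappa^{-2}n^{-1/2})$-Lipschitz. By Talagrand's inequality, a convex $1$-Lipschitz function of independent bounded variables has subgaussian fluctuations of order one \cite{ledoux}. For Gaussian weights we use Gaussian concentration instead. In both cases $N-\E_wN\prec\kappa^{-2}n^{-1/2}\le\kappa$.
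\end{proof}

Let $\varrho_\delta=\delta^{-1}\varrho(\cdot/\delta)$, where $\varrho$ is a smooth even probability density supported in $[-1,1]$.

\begin{lemma}\label{lem:act}
Suppose that layers $1,\dots,\ell$ use $\phi$ and that the higher layers satisfy the hypothesis of Lemma \ref{lem:upper}. Let $\hat\Phi$ be the features after $\phi$ is replaced by $\phi*\varrho_\delta$ in layer $\ell$, where $n^{-1/4}\le\delta\le1$. Then $\nn{\Phi-\hat\Phi}\prec\delta^{1/32}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The scalar error.} Let $\eta=\phi-\phi*\varrho_\delta$, so that $|\eta|\le C\delta$. Then $\eta=\eta_0*\phi''$, where $\eta_0$ is the corresponding error for $t\mapsto t_+$. The function $\eta_0$ is $1$-Lipschitz, bounded by $\delta$ and supported in $[-\delta,\delta]$. Let $\varsigma$ be the total variation of the measure part of $\phi''$. For all real $z,z'$,
\[
|\eta(z)-\eta(z')|\le\omega(z)|z-z'|,\qquad\omega(z)=C\delta+\int\min\Bigl(1,\frac{2\delta}{|z-u|}\Bigr)\varsigma(du)\le C'.
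\]
Lemma \ref{lem:anti} with $\kappa=\sqrt\delta$ gives $\max_j\E_x\omega(z_j^\ell)\prec\delta^{1/4}$.

\textbf{Step 2: A slope for the output error.} Put $e=d_\ell^{-1/2}\eta(z^\ell)$ and $J=\int_0^1DU(h^\ell-se)\,ds$. Then $\Phi-\hat\Phi=\wt u$, where $u=Je\prec\delta$. For a unit vector $v$, put $\beta=J^Tv$. We have
\[
v\cdot(u(x)-u(x'))=\beta(x)\cdot(e(x)-e(x'))+v\cdot(J(x)-J(x'))e(x').
\]
Apply Lemma \ref{lem:upper} at the points $h^\ell(x')-se(x')$, in the direction of $e(x')$. It bounds the second term by $\Omega_2(x')|x-x'|$, where $\Omega_2\prec\delta$ does not depend on $v$. By Cauchy--Schwarz, the first term is at most $\Lambda\Omega_1(x)|x-x'|$, where $\Omega_1^2=\sum_j\beta_j^2\omega(z_j^\ell)^2$.

\textbf{Step 3: The size of the slope.} The following bounds hold simultaneously for all $v$. By Lemma \ref{lem:upper}, $Je_j$ has a slope $O_\prec(1)$. So Lemma \ref{lem:slope}(a) gives $(\E_x\wt\beta_j^4)^{1/2}\prec1/n$. Also $\sup_x|\beta|\prec1$. Hence
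\[
\E_x\Omega_1^2\le2\sum_j\bar\beta_j^2\,\E_x\omega(z_j^\ell)^2+2\sum_j(\E_x\wt\beta_j^4)^{1/2}(\E_x\omega(z_j^\ell)^4)^{1/2}\prec\delta^{1/8}.
\]
Since $\sup_x\Omega_1\prec1$, we get $(\E_x\Omega_1^4)^{1/4}\prec\delta^{1/32}$. Lemma \ref{lem:slope}(a) now gives $n\|\Cov_xu\|\prec\delta^{1/16}$, and Lemma \ref{lem:slope}(b) finishes the proof.
\end{proof}

\subsection{Interpolation}

In this subsection we use the overparameterization assumption. Let $D_i$ be the distance from $\wt h(x_i)$ to the span of the $\wt h(x_{i'})$ with $i'\ne i$.

\begin{lemma}\label{lem:dist}
The sequence $\max_iD_i^{-1}$ is bounded in probability.
\end{lemma}

\begin{proof}
\textbf{Step 1: A neuron is far from the span of the others.} Work in $L^2$ of the law of $x$. Fix $m$, and let $V$ be the span of the constants and the $\phi(z_{m'}^L)$ with $m'\ne m$. Let $\Delta_m=\dist(\phi(z_m^L),V)$. We claim that $1/\Delta_m$ is bounded in probability.

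Let $w$ be row $m$ of $W^L$, and write $z_m^L=\xi+s\zeta$, where $\xi=w\cdot\bar h^{L-1}$ and $s^2=\E_x|\wt h^{L-1}|^2$. By \eqref{eq:geom}, we may restrict to lower layers for which $c\le s\le C$, and $\xi$ is bounded in probability. With respect to $w$, the covariance matrix of $(\zeta(x),\zeta(x'))$ is $I+O_\prec(n^{-1/2})$ by the LCP. The odd joint cumulants vanish, and those of each order at least four are $O_\prec(1/n)$.

Let $\chi_r=\He_r(\zeta)$, where $\He_r$ is the Hermite polynomial and $r\ge2$. Comparing coefficients in the generating function $\E_w\exp(t\zeta(x)+t'\zeta(x')-t^2/2-t'^2/2)$ gives
\[
\E_w\chi_r(x)\chi_r(x')\prec1/n .
\]
This has two consequences. First, $V$ is independent of $w$ and has dimension at most $p$. So $\E_w\|P_V\chi_r\|_{L^2}^2$ is at most $\sqrt p$ times the Hilbert--Schmidt norm of the displayed kernel, and tends to zero. Second, $\E_x\chi_r\to0$ in probability for each $r\ge2$, while $\E_x\zeta=0$. By the method of moments, the law of $\zeta$ given the weights tends to $\cN(0,1)$ with all moments, in probability. Together these give
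\[
|\E_Z\phi(\xi+sZ)\He_r(Z)|\le\Delta_m\|\chi_r\|_{L^2}+o_{\PP}(1).
\]
As $\phi$ is not affine, for every $(\xi,s)$ the left side is nonzero for some $r\ge2$. On a compact set of $(\xi,s)$, finitely many $r$ give a uniform lower bound. This proves the claim.

\textbf{Step 2: From neurons to samples.} Fix $\epsilon>0$. By Markov's inequality there is $c>0$ such that, with probability at least $1-\epsilon$ for large $n$, the set $I=\{m:\Delta_m\ge c\}$ has at least $(1+1/(2K))n$ elements. Let $\Sigma=\Cov_xh$. Its principal submatrix on $I$ satisfies $\Tr\Sigma_I^{-1}\le p\sum_{m\in I}\Delta_m^{-2}\le p^2/c^2$. By interlacing and Cauchy--Schwarz, the eigenvalues of $\Sigma$ other than the largest $n$ sum to at least $c^2(|I|-n)^2/p^2\ge c'$. So $\E_{x_i}D_i^2\ge c'$. Since $D_i$ is $\Lambda$-Lipschitz in $x_i$, the LCP and a union bound conclude.
\end{proof}

\begin{lemma}\label{lem:ridge}
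Let $\theta$ solve \eqref{eq:I}, and let $\theta^\gamma$ solve \eqref{eq:R} with the square loss and any $\gamma\le1$. For each $\epsilon>0$, w.h.p.\ $|\theta|\le n^{1/2+\epsilon}$ and $|\theta-\theta^\gamma|\le\sqrt\gamma\,n^{1/2+\epsilon}$.
\end{lemma}

\begin{proof}
W.h.p.\ all $D_i\ge1/\log n$, $\nn\Phi\le C$ and $\sum y_i^2\le Cn$. Then \eqref{eq:I} is feasible, and $(0,\nabla\Psi(a))=\sum_i\lambda_i\Phi(x_i)$ for some $\lambda\in\R^n$. By convexity,
\[
\Psi(a)\le\nabla\Psi(a)\cdot(a-\ain)=\sum_i\lambda_i(y_i-\ain\cdot\wt h(x_i))\le C\sqrt n|\lambda| .
\]
Let $\theta^{(i)}$ solve \eqref{eq:I} without sample $i$, so that $\Psi(a^{(i)})\le\Psi(a)$. Averaging the constraints gives $|\theta_0|\le C(\sqrt n+|a|)$, and likewise for $\theta^{(i)}$. So $|\theta|^2$ and $|\theta^{(i)}|^2$ are at most $C(n+\sqrt n|\lambda|)$.

Put $r_i=y_i-\theta^{(i)}\cdot\Phi(x_i)$. Subtract the two stationarity conditions and use the cocoercivity of $\nabla\Psi$:
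\[
\lambda_i^2D_i^2\le|\nabla\Psi(a)-\nabla\Psi(a^{(i)})|^2\le K(\nabla\Psi(a)-\nabla\Psi(a^{(i)}))\cdot(a-a^{(i)})=K\lambda_ir_i .
\]
By independence and the LCP, w.h.p.\ $|r_i|\le n^\epsilon(1+|\theta^{(i)}|/\sqrt n)$ for all $i$. Hence $|\lambda|^2\le n^{3\epsilon}(n+\sqrt n|\lambda|)$, so $|\lambda|\le2n^{1/2+3\epsilon}$.

Let $v$ be the vector of residuals $\theta^\gamma\cdot\Phi(x_i)-y_i$. Optimality of $\theta^\gamma$ and strong convexity give
\[
-\frac{|v|^2}{2\gamma}\ge\Psi(a^\gamma)-\Psi(a)\ge\lambda\cdot v+\frac{|a^\gamma-a|^2}{2K}.
\]
Thus $|v|\le2\gamma|\lambda|$ and $|a^\gamma-a|^2\le K\gamma|\lambda|^2$. Finally $|\theta_0^\gamma-\theta_0|\le|v|+C|a^\gamma-a|$. As $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\delta=n^{-c_0}$, with $c_0>0$ chosen at the end. For \eqref{eq:R}, keep the given $\gamma$ and let constants depend on it. For \eqref{eq:I}, pass to \eqref{eq:R} with the square loss and $\gamma=\delta^{1/12}$. By Lemma \ref{lem:ridge}, w.h.p.\ this changes $\cE$ by at most $n^\epsilon\delta^{1/24}$. Let $\cH$ be the objective of \eqref{eq:R} and $\theta$ its minimizer.

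\textbf{Step 1: A smooth problem.} Put $\delta_{L+1}=\delta$ and $\delta_\ell=\delta_{\ell+1}^{C_1}$. Apply Lemma \ref{lem:act} to layers $L,L-1,\dots,1$ in this order, with scale $\delta_\ell$ and $B=O(\delta_{\ell+1}^{-4})$ at layer $\ell$. If $C_1=C_1(L)$ is large and $c_0$ is small, the final features satisfy $\nn{\Phi-\hat\Phi}\le\delta$ w.h.p.

Let $\psi_m^\delta(u)=\min_v\{\psi_m(v)+(u-v)^2/(2\delta)\}$ be the Moreau envelope. It is at most $\psi_m$, is $1/(2K)$-strongly convex, vanishes at $\ain_m$, and has a $1/\delta$-Lipschitz derivative. Put $\hat\psi_m=\psi_m^\delta*\varrho_\delta$, so that $\psi_m^\delta\le\hat\psi_m\le\psi_m^\delta+\delta$. Put $\hat\psi_0(u)=\delta u^2/2$, and mollify $\cT$ in $t$ with $\varrho_\delta$. The objective
\[
\hat\cH(\theta)=\sum_{m=0}^p\hat\psi_m(\theta_m)+\gamma^{-1}\sum_i\cL(y_i,\theta\cdot\hat\Phi(x_i))
\]
is $B$-smooth with $B=\delta^{-C_2}$, where $C_2$ depends only on $L$. Let $\hat\theta$ be its minimizer and $\hat\cE$ its test error. By Lemma \ref{lem:test}, $\E|\hat\cE-\tau_n|\le n^{-1/8}$ if $c_0$ is small and $n$ is large.

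\textbf{Step 2: Localization.} W.h.p.\ $\nn\Phi\le C$ and $\sum y_i^2\le Cn$, and in the logistic case each label occurs at least $cn$ times. Both objectives are at most $Cn/\gamma$ at $(0,\ain)$. So at either minimizer $|a|\le C\sqrt{n/\gamma}$ and the losses sum to at most $Cn$. This forces $|\theta_0|\le C\sqrt{n/\gamma}$. For the logistic loss, use $\cL(y,t)\ge(-yt)_+$ on the samples whose label has the sign opposite to $\theta_0$.

On any ball of radius $C\sqrt{n/\gamma}$ about the origin, $\cH$ is $c$-strongly convex. Indeed, at each point of the ball $\gamma^{-1}\cL''\ge c$ on a set $I$ of at least $n/2$ samples. For the logistic loss this holds because half of the predictions are bounded, by Markov's inequality. It remains to note that, for $v=(v_0,v_a)$,
\[
|v_a|^2+\sum_{i\in I}\bigl(v_0/\sqrt n+v_a\cdot\wt h(x_i)\bigr)^2\ge c|v|^2 .
\]

\textbf{Step 3: Comparison.} Obtain $\theta'$ from $\hat\theta$ by replacing each $\hat a_m$ with the point $a'_m$ attaining the minimum in $\psi_m^\delta(\hat a_m)$. Then
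\[
\Psi(a')+\frac{|a'-\hat a|^2}{2\delta}\le\sum_{m\ge1}\hat\psi_m(\hat a_m)\le Cn/\gamma .
\]
On the ball, the loss term is $C\gamma^{-3/2}\sqrt n$-Lipschitz in the vector of predictions. With $\Delta=C\gamma^{-2}\sqrt\delta\,n$, it follows that
\[
\cH(\theta')\le\hat\cH(\hat\theta)+\Delta\le\hat\cH(\theta)+\Delta\le\cH(\theta)+2\Delta .
\]
Strong convexity gives $|\theta-\hat\theta|\le C\gamma^{-1}\delta^{1/4}\sqrt n$. In $L^2$ of the law of $x$, the two predictors thus have norms at most $C\gamma^{-1/2}$ and differ by at most $C\gamma^{-1}\delta^{1/4}$. Hence $|\cE-\hat\cE|\le C\gamma^{-3/2}\delta^{1/4}\le C'\delta^{1/8}$. All conditions on $c_0$ depend only on $L$, and the theorem follows with $c=c_0/25$.\qed

\section{Proof of Theorem \ref{thm:formula}}

By Theorem \ref{thm:main} and Remark \ref{rem:teacher}, we may take Gaussian weights. Let $G_\ell$ be the Gram matrix of the $\wt h^\ell(x_i)$. Its norm is bounded w.h.p.\ by \eqref{eq:net}. We show by induction that its spectral distribution tends to $\pi_\ell$. The induction follows \cite{fw}, and the mean of a layer plays the part of the random bias in \cite{alp}.

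\textbf{Step 1: Reduction to a variance profile.} Condition on the data and the layers below $\ell$, and on $\xi_j=w_j\cdot\bar h^{\ell-1}$, where $w_j$ are the rows of $W^\ell$. By \eqref{eq:geom}, the empirical law of the $\xi_j$ tends to $\cN(0,\mu_{\ell-1}^2)$. Write $s=s_{\ell-1}$.

In $z_j^\ell(x_i)=\xi_j+w_j\cdot\wt h^{\ell-1}(x_i)$, modify the second term by resampling the component of $w_j$ along $\bar h^{\ell-1}$ and rescaling $\wt h^{\ell-1}(x_i)$ to norm $s$. By the LCP, this changes the matrix $(\phi(z_j^\ell(x_i)))$ by $o(n)$ in Frobenius norm. Neither this change nor one of rank one affects the limiting spectrum. So we may replace $G_\ell$ by $d_\ell^{-1}\sum_jv_jv_j^T$, with independent
\[
v_j=\phi(\xi_j\mathbf 1+s\zeta_j)-\E_Z\phi(\xi_j+sZ)\mathbf 1,\qquad\zeta_j\sim\cN(0,\Gamma).
\]
Here $\Gamma$ is $G_{\ell-1}$ normalized to have unit diagonal. Its off-diagonal entries are $O_\prec(n^{-1/2})$. By the Hermite expansion, $\Cov v_j$ is within $O_\prec(1)$ in Frobenius norm of $\alpha_\ell(\xi_j)s^2\Gamma+\beta_\ell(\xi_j)I$.

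Let $R$ be the resolvent at $-t$ of the sum without $v_j$. Adding $v_j$ changes its trace by $-v_j^TR^2v_j/(d_\ell+v_j^TRv_j)$. Both quadratic forms have variance $O(n)$ by the Gaussian Poincar\'e inequality. So replacing $v_j$ by a centered Gaussian vector with covariance $\alpha_\ell(\xi_j)s^2\Gamma+\beta_\ell(\xi_j)I$ changes the expected trace by $o(1)$, uniformly in $j$. The normalized trace concentrates by bounded differences. After all replacements, diagonalize $s^2\Gamma$, with eigenvalues $u_i$. We obtain a matrix with independent Gaussian entries of bounded variances $\sigma_{ij}=\alpha_\ell(\xi_j)u_i+\beta_\ell(\xi_j)$.

\textbf{Step 2: The equations.} For such a matrix, by \cite[Theorems 2.4 and 2.5]{hln}, the normalized trace of the resolvent at $-t$ is $n^{-1}\sum_ig_i+o_\PP(1)$, where the $g_i>0$ solve
\[
\frac1{g_i}=t+\frac1{d_\ell}\sum_j\frac{\sigma_{ij}}{1+d_\ell^{-1}\sum_{i'}\sigma_{i'j}g_{i'}} .
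\]
Every limit point of $n^{-1}\sum_i(g_i,u_ig_i)$ is a positive solution of \eqref{eq:system}.

Uniqueness follows as in \cite{yates}. The right side $T(m,k)$ of \eqref{eq:system} is nondecreasing, and $T(rP)<rT(P)$ in both coordinates for $r>1$. Let $P,P'$ be positive fixed points, and let $r$ be the least number with $P\le rP'$. If $r>1$, then $P\le T(rP')<rP'$, a contradiction. So $P\le P'$, and by symmetry $P=P'$. This completes the induction.

\textbf{Step 3: The test error.} Let $\Sigma=\Cov_xh$, so that $\|\Sigma\|\le C/n$ w.h.p. The error at $x$ is the inner product of $a_*$ with the displacement of $h(x)$ from the affine hull of the $h(x_i)$. So $\cE$ is a quadratic form in $a_*$ whose matrix has norm $O_\PP(1/n)$, and it concentrates around the trace. Replacing the affine hull of the $\wt h(x_i)$ by their linear span changes the trace by $O_\PP(1/n)$. Thus $\cE=e_0+o_\PP(1)$, where
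\[
e_t=t+\E_x\min_{v\in\R^n}\Bigl\{\bigl|\wt h(x)-\textstyle\sum_iv_i\wt h(x_i)\bigr|^2+t|v|^2\Bigr\}.
\]
Inserting the minimizer for $t=0$ gives $0\le e_t-e_0\le t(1+\|\Sigma\|\Tr G_L^{-1})$. Since $\Tr G_L^{-1}=\sum_iD_i^{-2}$, this is $t\,O_\PP(1)$ by Lemma \ref{lem:dist}.

For fixed $t>0$, the Schur complement formula gives
\[
1/[(G_L+t)^{-1}]_{ii}=t+t\,\wt h(x_i)^T\Bigl(\sum_{i'\ne i}\wt h(x_{i'})\wt h(x_{i'})^T+t\Bigr)^{-1}\wt h(x_i).
\]
By the LCP and a rank-one perturbation bound, this is $e_t+o_\PP(1)$ uniformly in $i$. So $1/e_t\to\int(u+t)^{-1}\pi_L(du)$. Let $t\to0$.\qed

\section{Proof of Theorem \ref{thm:fail}}

\textbf{Step 1: One-bit weights.} Let $w\in\{\pm1\}^d$. In (a), $w^TDw=0$, so $w\cdot x\sim\cN(0,1)$ in both classes. Hence $\E[yh(x)]=0$, and also $\E y=0$. In (b), $w\cdot x\sim\cN(0,1)$ and $\E\phi(Z)=0$. In both cases $\E[yf(x)]=0$ for every readout. Therefore $\cE\ge\E[1-yf(x)]=1$.

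\textbf{Step 2: A short approximate interpolator.} Let the rows $w_j$ be Gaussian, and let $H$ be the matrix with rows $h(x_i)$. Constants below do not depend on $k_1,k_2$. Put $Q=2D$ in (a) and $Q=I$ in (b). Then $x^TQx/|x|-y\to0$ in $L^2$. Let $a_j^\circ=\sqrt{2\pi/p}\,(w_j^TQw_j-\Tr Q)$. Since $\E(Z^2-1)Z_+=1/\sqrt{2\pi}$,
\[
\E_W\,a^\circ\cdot h(x)=\frac{x^TQx}{|x|},\qquad\Var_W(a^\circ\cdot h(x))\le\frac{Cd}p(1+|x|^2),\qquad\E|a^\circ|^2\le Cd .
\]
So $\E\sum_i(y_i-a^\circ\cdot h(x_i))^2\le Cnd/p+o(n)\le C'd$ for large $d$.

\textbf{Step 3: Exact interpolation.} Given the inputs, the columns of $\sqrt pH$ are i.i.d. The fourth Hermite coefficient of $t_+$ is nonzero, and distinct inputs have inner products $O_\prec(n^{-1/2})$. By the Hermite expansion and Gershgorin's theorem, the covariance of a column is at least $cI$ w.h.p. By Gaussian concentration, a centered column is subgaussian with parameter $C\sqrt{k_1}$. So w.h.p.\ the sample covariance is within $Ck_1/\sqrt{k_2}$ of the true one in operator norm \cite{versh}. The matrix $HH^T$ dominates the sample covariance. Hence $HH^T\succeq cI/2$ if $k_2/k_1^2$ is large.

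Correcting $a^\circ$ with the pseudoinverse of $H$ gives an exact interpolator. By Markov's inequality, with probability at least $1-\epsilon/2$ the solution of \eqref{eq:I} therefore has $|a|\le C_\epsilon\sqrt d$. Since $|b|\le1+|a||h(x_1)|$, we may also assume $|(a,b)|\le C_\epsilon\sqrt d$, after enlarging $C_\epsilon$.

\textbf{Step 4: Generalization.} By symmetrization and contraction, the expected largest gap between test and training error over this ball is at most $C_\epsilon'\sqrt{d/n}$. The training error is zero. So $\cE\le C_\epsilon''/\sqrt{k_1}$ with probability at least $1-\epsilon$. Choose $k_1$ large, and then $k_2$.\qed

\end{document}
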